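\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\mathsf a}
\newcommand{\lb}{\mathsf b}

\title{Time-inconsistent mean-field stopping problems\\ with degenerate common noise}
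\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Yuan obtained relaxed equilibria for discrete-time mean-field stopping under general discounting, assuming Lipschitz data and a one-step transition density. We study degenerate common noise, for which no such density exists. Rewards are bounded and Borel, and the discount function is nonincreasing and not identically one. If the transition smooths in finitely many stages and becomes absolutely continuous after finitely many steps, stationary $\eps$-equilibria exist. An exact relaxed equilibrium exists if, in addition, near-indifference is uniformly rare outside a set of states that is entered through a compact operator. This gives exact equilibria in smooth models with finitely many individual states under a bracket condition, which a single scalar shock can satisfy. It also gives a pure equilibrium for a Gaussian ETF put whose transition operator is not compact, when the one-period discount factor lies in $(0,1)$. Conversely, for every discount function that is not log sub-additive and every non-compact nonsingular kernel, we build from that kernel a model with a two-step density and no relaxed equilibrium. For the same discount functions we give Lipschitz models without $\eps$-equilibria for small $\eps$.
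\end{abstract}

\section{Introduction}

A planner who decides when to close a large project, or when to exercise an option on an index, solves a stopping problem whose state is the distribution of a population. Under non-exponential discounting her plan will not be followed by her future selves. Following Strotz \cite{Strotz}, one looks instead for a policy from which no self wishes to deviate.

Yu and Yuan \cite[Theorem 3.5]{YY} established such a policy, called a relaxed equilibrium, without assuming decreasing impatience. They require tomorrow's population distribution to have a density with respect to a fixed measure. In their basic example this takes $d$ common shocks for a population with $d+1$ individual states. Many models have only one or two common shocks, and the next state then lies on a curve or surface that moves with the current state. The ETF option model in \cite[Section 5.2]{YY} is of this kind. This paper studies equilibria under such degenerate noise.

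\subsection{Literature Review}

Huang and Zhou \cite[Corollary 3.1]{HZ} construct pure equilibria for an arbitrary Markov chain with a bounded nonnegative reward. Their discount function decreases strictly to zero and is log sub-additive, a weak form of decreasing impatience:
\begin{equation}\label{DI}
\delta(s)\delta(t)\le\delta(s+t)\qquad\text{for all }s,t\ge0 .
\end{equation}
They also show that pure equilibria can fail to exist without \eqref{DI}.

Randomization restores existence in several settings. These include finite state spaces \cite{BHWZ}, countable state spaces \cite{CW}, and Borel spaces with transition densities under quasi-hyperbolic discounting \cite{JN}. The introduction of \cite{CW} describes further recent work on uncountable spaces by weak-$*$ compactness, and \cite{WYZZ} treats continuous-time control. The weak-$*$ method for transitions with densities is classical in stochastic games \cite{NR}. We therefore regard the case of a one-step density and $\delta(k)\to0$ as essentially known, with or without Lipschitz conditions.

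For games with several players, Levy \cite{Levy} showed that deterministic transitions can preclude stationary approximate equilibria. Levy and McLennan \cite{LM} showed that densities do not guarantee exact ones. On the analytic side, Christ, Nagel, Stein and Wainger \cite{CNSW} characterized the smoothing of averages over moving submanifolds by a bracket condition.

\subsection{Our Contributions}

Our main result, Theorem \ref{main}, replaces the one-step density by a smoothing condition that may take several stages to act, eventual absolute continuity, and a condition on ties. All three hold when there is a one-step density. The theorem needs neither continuity of the data nor compactness of the state space, and it applies to some transition operators that are not compact. Theorems \ref{bracket} and \ref{kalman} verify the first two hypotheses under a bracket condition and under the Kalman rank condition. Under the bracket condition the third is automatic.

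Theorem \ref{main} covers every nonincreasing $\delta\not\equiv1$, including those with a positive limit. The theorem of \cite{YY} is stated for all nonincreasing $\delta$. However, the last lemma of its proof passes to the limit in an infinite sum, and the tail bound this requires is evident only when $\delta(k)\to0$. For $\delta\equiv1$ the statement is false (Subsection \ref{undisc}). Lemma \ref{verify} handles all other cases.

We then show that hypotheses of this kind are needed. Theorem \ref{iff} determines exactly the pairs of a discount function and a kernel for which every eventually absolutely continuous model built on that kernel has an equilibrium. In particular, a two-step density does not suffice unless \eqref{DI} holds. Theorem \ref{tent} shows that Lipschitz data alone do not even give approximate equilibria.

Several ideas are borrowed. The plan of regularizing, applying a Schauder-type theorem and passing to the limit follows \cite{BHWZ,YY}. The iterated convex hulls come from the theory of limit-compact operators \cite{Sad}. The bracket condition and the use of powers of $P^*P$ come from \cite{CNSW}; we include a proof of the qualitative statement we need. Proposition \ref{HZprop} is the iteration of \cite{HZ}. The counterexamples simulate circuits in the spirit of \cite{DGP}. The first recalls Kakutani's fixed-point-free map of the Hilbert ball \cite{Kak}, and the second adapts the parity argument of \cite{Levy}.

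Section \ref{form} sets up the problem and Section \ref{results} states the results. Section \ref{examples} gives examples, and Section \ref{proofs} contains the proofs.

\section{Problem Formulation}\label{form}

\subsection{Notations}

For a Markov kernel $P$ on a standard Borel space, write $Pg(x)=\int g(y)P(x,dy)$ and $mP=\int P(x,\cdot)\,m(dx)$. Let $m$ be a probability measure with $mP\ll m$; we then call $P$ \emph{nonsingular}. Such a $P$ acts weak-$*$ continuously on $L^\infty(m)$. Since $\|Pg\|_{L^1(m)}\le\int|g|\,d(mP)$, it is also uniformly continuous for the $L^1(m)$ norm on bounded subsets of $L^\infty(m)$.

An operator on $L^\infty(m)$ is called \emph{compact} if it maps the unit ball to a relatively compact subset of $L^1(m)$. The unit ball is weak-$*$ sequentially compact. Hence $P$ is compact if and only if it maps bounded weak-$*$ null sequences to $L^1(m)$-null sequences.

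\subsection{Mean-field Markov Decision Process with Stopping}

Let $S$ be the compact metric space of individual states. Until the planner stops, the population evolves by $X_{k+1}=T_0(X_k,Z_{k+1})$, where $T_0$ is Borel and the common shocks $Z_k$ are i.i.d. The state space $\X$ may be $\cP(S)$, an invariant Borel subset of it, or a space of aggregate statistics. We use only that $\X$ is standard Borel. Let $P(x,\cdot)$ be the law of $T_0(x,Z_1)$. Every Markov kernel on $\X$ arises in this way. We write $\E^x$ for expectation under the unstopped chain started at $x$, and $(\cF_k)$ for its filtration.

Throughout, the reward $r:\X\to\R$ is bounded and Borel, and $M=\sup r^+$. The discount function $\delta:\{0,1,\dots\}\to[0,1]$ is nonincreasing with $\delta(0)=1$. Never stopping pays zero.

A \emph{policy} is a Borel map $\phi:\X\to[0,1]$, giving the probability of stopping. With $\Pi_k=\prod_{i=1}^k(1-\phi(X_i))$, set
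\[
w_j^\phi(x)=\sum_{k\ge1}\delta(j+k)\,\E^x\big[r(X_k)\phi(X_k)\Pi_{k-1}\big],\qquad f_\phi=w_0^\phi .
\]
Thus $f_\phi$ is the value of continuing, and $w_j^\phi$ is the same prospect as valued $j$ periods earlier. The Markov property gives
\begin{equation}\label{rec}
w_j^\phi=Ph^\phi_{j+1},\qquad\text{where}\quad h_j^\phi=\delta(j)\phi r+(1-\phi)w_j^\phi .
\end{equation}

\subsection{Relaxed Equilibria and Approximate Equilibria}

\begin{definition}
For $\eps\ge0$, a policy $\phi$ is an \emph{$\eps$-equilibrium} if
\[
\max(r,f_\phi)\le\phi r+(1-\phi)f_\phi+\eps\qquad\text{at every point of }\X .
\]
A \emph{relaxed equilibrium} is a $0$-equilibrium. It is \emph{pure} if it takes only the values $0$ and $1$.
\end{definition}

So $\phi$ is a relaxed equilibrium exactly when $\phi=1$ on $\{r>f_\phi\}$ and $\phi=0$ on $\{r<f_\phi\}$. This is the notion of \cite[Definition 2.2 and (2.7)]{YY}.

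\subsection{Standing Assumptions}

Fix a probability measure $m$ on $\X$.

\begin{definition}
Let $\cG$ be a sub-$\sigma$-field of the Borel sets. A bounded family $\cH\subset L^\infty(m)$ is \emph{$\cG$-compact} if, for every $\eps>0$, there is a finite Borel partition $\mathcal C$ such that each member of $\cH$ is within $\eps$ in $L^1(m)$ of a $\cG\vee\sigma(\mathcal C)$-measurable function.
\end{definition}

Members of such a family can oscillate rapidly only in the variables described by $\cG$.

\begin{assumption}\label{A1}
We have $mP\ll m$. There are $\sigma$-fields $\cG_0,\dots,\cG_n$, with $n\ge1$, $\cG_0$ the Borel $\sigma$-field and $\cG_n$ trivial, such that $P$ maps $\cG_{i-1}$-compact families to $\cG_i$-compact families for $1\le i\le n$.
\end{assumption}

\begin{assumption}\label{A2}
For every $x\in\X$ there is $k\ge1$ with $P^k(x,\cdot)\ll m$.
\end{assumption}

With $n=1$, Assumption \ref{A1} says that $P$ is compact. Larger $n$ allows some statistics of tomorrow's population to be known today.

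Since $f_\phi\le\delta(1)M$, every equilibrium stops on $\{r>\delta(1)M\}$. Accordingly, let $\cA$ be the convex set of Borel functions $g:\X\to[0,M]$ that equal $\delta(1)r$ on this set.

\begin{assumption}\label{A3}
There is a Borel set $Y$ such that $g\mapsto P(\ind_Yg)$ is compact and
\[
\omega(\eps):=\sup_{g\in\cA}m\big(\{r>0,\ |Pg-r|<\eps\}\setminus Y\big)\longrightarrow0\qquad\text{as }\eps\downarrow0 .
\]
\end{assumption}

If $P$ is compact, this holds for every reward with $Y=\X$.

\section{Main Results}\label{results}

\begin{theorem}\label{main}
Let $\delta\not\equiv1$, and let Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(a)] There is an $\eps$-equilibrium for every $\eps>0$.
\item[(b)] If Assumption \ref{A3} also holds, there is a relaxed equilibrium with values in $\{0,1\}$ outside $Y$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{dom}
Let $\delta\not\equiv1$. A relaxed equilibrium exists if $mP\ll m$, $P$ is compact and Assumption \ref{A2} holds. In particular, one exists if $P(x,\cdot)\ll m$ for all $x$.
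\end{corollary}

\begin{proof}
Take $n=1$ and $Y=\X$. If $P(x,\cdot)\ll m$ for all $x$ and $(g_k)$ is bounded and weak-$*$ null, then $Pg_k\to0$ pointwise and boundedly. So $P$ is compact.
\end{proof}

The last sentence of the corollary contains \cite[Theorem 3.5]{YY} for every $\delta\not\equiv1$. The next two theorems concern singular transitions. When $|S|=d+1$, we identify $\cP(S)$ with a simplex in $\R^d$.

\begin{theorem}\label{bracket}
Let $U\subset\R^d$ and $\cZ\subset\R^q$ be open, with $q\ge1$, and let $Z_1$ have a density on $\cZ$. Let $T_0:U\times\cZ\to\R^d$ be a $C^\infty$ submersion, and let $\X\subset U$ be a nonempty Borel set with $T_0(\X\times\cZ)\subset\X$. Suppose that
\begin{itemize}
\item[\rm(H)] the fields $\partial_{z_1},\dots,\partial_{z_q}$, the smooth local sections of $\ker dT_0$, and their iterated Lie brackets span $\R^{d+q}$ at every point of $U\times\cZ$.
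\end{itemize}
Then, for $m$ equivalent to Lebesgue measure on $\X$, we have $mP\ll m$, $P$ is compact, and $P^d(x,\cdot)\ll m$ for all $x$. Hence a relaxed equilibrium exists for every bounded Borel $r$ and every $\delta\not\equiv1$. If $q<d$, no $\sigma$-finite measure dominates all the laws $P(x,\cdot)$.
\end{theorem}

\begin{theorem}\label{kalman}
Let $\X\subset\R^d$ be a nonempty Borel set. Suppose that $P(x,\cdot)$ is the law of $Ax+B\xi$, where $\xi\in\R^q$ has a Lebesgue density that depends on $x$ in an arbitrary Borel way. Suppose also that the matrix $[B,AB,\dots,A^{d-1}B]$ has rank $d$. Then Assumptions \ref{A1} and \ref{A2} hold for $m$ equivalent to Lebesgue measure on $\X$.
\end{theorem}

We turn to sharpness. Let $Q$ be a Markov kernel on a standard Borel probability space $(E,m)$ with $mQ\ll m$. A \emph{$Q$-model} is a Markov kernel $P$ on $E\times I$, with $I$ countable, such that
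\[
P\big((x,i),\,\cdot\times\{j\}\big)\ll Q(x,\cdot)+m\qquad\text{for all }x,i,j .
\]
Thus all of its singular transitions come from $Q$. Its reference measure $\bar m$ is the product of $m$ and a probability on $I$ with full support.

\begin{theorem}\label{iff}
For $\delta\not\equiv1$ and $Q$ as above, the following are equivalent.
\begin{itemize}
\item[(i)] Either $\delta$ satisfies \eqref{DI} or $Q$ is compact.
\item[(ii)] Every $Q$-model that satisfies Assumption \ref{A2} with $\bar m$ has a relaxed equilibrium for every bounded Borel reward.
\end{itemize}
If (i) fails, there is a $Q$-model without a relaxed equilibrium in which $0\le r\le1$, $P^2(x,\cdot)\ll\bar m$ for all $x$, and Assumption \ref{A1} holds with $n=2$.
\end{theorem}

The identity kernel on $[0,1]$ with Lebesgue measure is not compact. So Assumption \ref{A3} cannot be removed from Theorem \ref{main}(b) for any $\delta$ that violates \eqref{DI}. Part (a) also needs an assumption on the noise.

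\begin{theorem}\label{tent}
Let $\delta$ violate \eqref{DI}. There is a model on $\X=\cP(\{1,2\})$, with a Lipschitz reward, a finitely valued common noise and Lipschitz maps $T_0(\cdot,z)$, that has no $\eps$-equilibrium for all sufficiently small $\eps\ge0$.
\end{theorem}

\begin{remark}
Theorem \ref{iff} concerns families of models. An individual non-compact model can have an equilibrium, as Subsection \ref{etf} shows. We do not know whether nonsingularity and Assumption \ref{A2} alone imply Theorem \ref{main}(a).
\end{remark}

\section{Examples}\label{examples}

\subsection{Populations Driven by One Scalar Shock}

Let $S=\{0,\dots,d\}$. Let $T_1:\cP(S)\to\cP(S)$ extend smoothly, with invertible differential, to a neighbourhood of the simplex. Fix $\alpha\in(0,1)$, let $b(z)$ be the binomial law with parameters $d$ and $z$, and let $Z_1$ have a density on $(0,1)$. Set
\[
T_0(\mu,z)=(1-\alpha)T_1(\mu)+\alpha\,b(z).
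\]
This is the model of \cite[Examples 1 and 2]{YY}, with one scalar shock in place of a $d$-dimensional one. The kernel of $dT_0$ is spanned by
\[
V=\partial_z-\tfrac{\alpha}{1-\alpha}\big(dT_1(\mu)^{-1}b'(z)\big)\cdot\nabla_\mu .
\]
Bracketing $V$ with $\partial_z$ repeatedly removes the term $\partial_z$ and replaces $b'$ by higher derivatives.

The vectors $b'(z),\dots,b^{(d)}(z)$ span the tangent space of the simplex. Indeed, if a linear form $\ell$ annihilates them, the polynomial $\ell(b(\cdot))$ is constant. The Bernstein polynomials are linearly independent and sum to one, so $\ell$ is a multiple of the sum of the coordinates. Hence (H) holds, and a relaxed equilibrium exists for every bounded Borel reward and every $\delta\not\equiv1$, however small $\alpha$ is.

For a second model, let $(s,i)$ be the susceptible and infected fractions in an epidemic, with $s,i>0$ and $s+i<1$. With a recovery rate $\gamma\in(0,1)$ and a contact rate $Z$ having a density on $(0,1)$, the next state is $(s-Zsi,\,(1-\gamma)i+Zsi)$. Theorem \ref{kalman} applies with $A=\operatorname{diag}(1,1-\gamma)$, $B=(-1,1)^\top$ and $\xi=Zsi$. So $\eps$-equilibria exist for all $\eps>0$ whenever $\delta\not\equiv1$.

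\subsection{Exercise of an American ETF Put}\label{etf}

We take a Gaussian, logarithmic version of the model in \cite[Section 5.2]{YY}. The log-price $y$ and the log-return $u$ evolve by
\[
u'=a+bu+cZ,\qquad y'=y+u',
\]
where $b\ne0$, $c>0$ and $Z$ is standard normal. The reward is $r=(1-e^y)^+$. Let $m$ be the standard Gaussian law on $\R^2$. The operator $P$ is not compact, because it maps $\sin(k(y-u))$ to $\sin(ky)$.

\begin{proposition}
This model has a pure equilibrium for every $\delta$ with $0<\delta(1)<1$.
\end{proposition}

\begin{proof}
Theorem \ref{kalman} applies with $A=\operatorname{diag}(1,0)$, $B=(1,1)^\top$ and $\xi=u'$. We check Assumption \ref{A3} with $Y=\emptyset$.

Let $g_k\in\cA$ and $\eps_k\to0$, and fix $y$. Put $G_k(v)=g_k(y+v,v)$, so that $Pg_k(y,u)=\E\,G_k(a+bu+cZ)$. Every subsequence of $(G_k)$ has a further subsequence converging weak-$*$ in $L^\infty(\R)$ to some $G$. Along it, $Pg_k(y,u)\to F(u):=\E\,G(a+bu+cZ)$ for every $u$.

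On the half-line $\{v:1-e^{y+v}>\delta(1)\}$ we have $G(v)=\delta(1)(1-e^{y+v})$, so $G$ is not constant. Convolution with a Gaussian is injective on $L^\infty(\R)$ and produces real-analytic functions. Hence $F$ is analytic and nonconstant, and $F(u)\ne(1-e^y)^+$ for almost every $u$.

It follows that the Gaussian measure of $\{u:|Pg_k-r|(y,u)<\eps_k\}$ tends to zero along the whole sequence. Integrating in $y$ gives $m(|Pg_k-r|<\eps_k)\to0$. Theorem \ref{main}(b) now applies.
\end{proof}

\subsection{The Undiscounted Case}\label{undisc}

Let $\X=\cP(\{1,2\})=[0,1]$, $T_0(\mu,z)=z$ with $Z_1$ uniform, $r(\mu)=\mu$ and $\delta\equiv1$. The assumptions of \cite[Theorem 3.5]{YY} hold. For any policy, $f_\phi$ is a constant $c$, so an equilibrium equals $\ind_{(c,1]}$ almost everywhere. If $c<1$, this gives $c=(1+c)/2$. If $c=1$, the chain is never stopped and $c=0$. So there is no relaxed equilibrium, and $\delta\equiv1$ must be excluded.

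\section{Proofs}\label{proofs}

In the existence proofs we replace $r$ by $r^+$ and construct policies that vanish on $\{r\le0\}$. For such a policy, $f_\phi\ge0$ is the same for $r$ and $r^+$, and continuing is optimal on $\{r\le0\}$. Assumption \ref{A3} is unaffected. We therefore assume $r\ge0$ from now on.

\subsection{Preliminary Results}

Let $R(x)=\E^x[\sup_{k\ge1}r(X_k)]$. Then
\begin{equation}\label{Rbound}
P\max(r,R)\le R,\qquad 0\le w_j^\phi\le\delta(j+1)R .
\end{equation}
A Borel set $\X_0$ is \emph{absorbing} if $P(x,\X_0)=1$ for all $x\in\X_0$. The first lemma identifies solutions of \eqref{rec} without assuming $\delta(k)\to0$.

\begin{lemma}\label{verify}
Let $\delta\not\equiv1$, let $\X_0$ be absorbing and let $\phi$ be a policy. Let $w_j$, $j\ge0$, be Borel functions such that, on $\X_0$, we have $0\le w_j\le\delta(j+1)R$, $\phi=1$ wherever $r>w_0$, and
\begin{equation}\label{sub}
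w_j\le P\big(\delta(j+1)\phi r+(1-\phi)w_{j+1}\big),\qquad j\ge0 .
\end{equation}
Then $w_j\le w_j^\phi$ on $\X_0$. If equality holds in \eqref{sub}, then $w_j=w_j^\phi$ on $\X_0$.
\end{lemma}

\begin{proof}
Fix $x\in\X_0$. Iterating \eqref{sub} gives
\begin{equation}\label{iter}
w_j(x)\le\sum_{k=1}^N\delta(j+k)\E^x[r(X_k)\phi(X_k)\Pi_{k-1}]+\E^x[\Pi_Nw_{j+N}(X_N)],
\end{equation}
with equality in the case of equality. We show that the last term tends to zero.

For uniformly bounded $\cF_\infty$-measurable variables $\xi_k$, we have
\begin{equation}\label{hunt}
\limsup_k\E^x[\xi_k\mid\cF_k]\le\limsup_k\xi_k\quad\text{a.s.}
\end{equation}
This follows by applying martingale convergence to $\sup_{k\ge N}\xi_k$ and letting $N\to\infty$. Put $\Lambda=\limsup_kr(X_k)$. By \eqref{hunt}, $\limsup_kR(X_k)\le\Lambda$. By the reverse Fatou lemma, it suffices to prove that $\Pi_\infty\Lambda=0$ almost surely.

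Choose $l\ge1$ with $\delta(l+1)<1$. Applying \eqref{iter} at $X_k$ with $j=0$ and $N=l$ gives
\[
w_0(X_k)\le\E^x\Big[M\sum_{i=1}^l\phi(X_{k+i})+\delta(l+1)\sup_{i>k}r(X_i)\,\Big|\,\cF_k\Big].
\]
On $\{\Pi_\infty>0\}$ we have $\phi(X_k)\to0$, so \eqref{hunt} yields $\limsup_kw_0(X_k)\le\delta(l+1)\Lambda$ almost surely on this event. If also $\Lambda>0$, then $r(X_k)>w_0(X_k)$ infinitely often. At those times $\phi(X_k)=1$, which contradicts $\Pi_\infty>0$.
\end{proof}

\begin{lemma}\label{calc}
Let $\cG$ be a sub-$\sigma$-field of the Borel sets.
\begin{itemize}
\item[(a)] A bounded family in $L^\infty(m)$ that is relatively compact in $L^1(m)$ is $\cG$-compact. The converse holds when $\cG$ is trivial.
\item[(b)] The $L^1$-closed convex hull of a $\cG$-compact family is $\cG$-compact. So is a bounded family that, for every $\eps>0$, lies within $\eps$ in $L^1(m)$ of a $\cG$-compact family.
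\item[(c)] Let $\cH_1,\dots,\cH_k$ be $\cG$-compact and bounded by $C$. Let $\Psi$ range over functions on $[-C,C]^k$ with a common bound and a common Lipschitz constant. Then the functions $\Psi(F_1,\dots,F_k)$, $F_i\in\cH_i$, form a $\cG$-compact family.
\end{itemize}
\end{lemma}

\begin{proof}
By truncation, the approximating functions can be given the same bound as the family. For (a), use a finite net of simple functions. For the converse, note that bounded sets of finite-dimensional spaces are totally bounded. For (b), a partition that serves a family also serves its convex hull, and the rest is the triangle inequality. For (c), use the common refinement of $k$ partitions.
\end{proof}

\subsection{Existence of Approximate and Relaxed Equilibria}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1: regularized responses.} In the Fr\'echet space $L^1(m)^{\{0,1,\dots\}}$, let $\mathcal W$ be the set of $w=(w_j)$ with $0\le w_j\le\delta(j+1)R$. Let $\chi(t)=\min(1,(1+t)^+)$. For $\eps\in(0,1]$ and $w\in\mathcal W$, define
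\[
\phi^\eps(w)=\ind_{\{r>0\}}\,\chi\Big(\frac{r-w_0}{\eps}\Big),\qquad
g_j^\eps(w)=\delta(j+1)\phi^\eps(w)r+(1-\phi^\eps(w))w_{j+1},
\]
and $(\Gamma^\eps w)_j=Pg_j^\eps(w)$. The map $\Gamma^\eps$ is continuous, and it maps $\mathcal W$ into itself by \eqref{Rbound}. Since $w_0\le\delta(1)M$, we have $g_0^\eps(w)\in\cA$. Hence $\Gamma^\eps$ maps $\mathcal W$ into the closed convex set
\[
\cK_0=\{w\in\mathcal W:\ w_0\text{ lies in the $L^1(m)$-closure of }P\cA\},
\]
which is therefore nonempty. Under Assumption \ref{A3}, Fatou's lemma gives
\begin{equation}\label{ties}
m\big(\{r>0,\ |w_0-r|<\eps\}\setminus Y\big)\le\omega(\eps),\qquad w\in\cK_0 .
\end{equation}

\textbf{Step 2: a compact invariant set.} For part (a), let $\mathcal E$ consist of a single $\eps\in(0,1]$. For part (b), let $\mathcal E=(0,1]$. Define $\cK_i$ as the closed convex hull of $\bigcup_{\eps\in\mathcal E}\Gamma^\eps(\cK_{i-1})$. These nonempty sets decrease, so $\Gamma^\eps(\cK_n)\subset\cK_n$ for $\eps\in\mathcal E$.

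We claim that every coordinate projection of $\cK_i$ is $\cG_i$-compact. For $i=0$ this holds because the projections are bounded. Assume it for $i-1$, fix $j$, and let $w$ range over $\cK_{i-1}$.

In part (a), the functions $g_j^\eps(w)$ form a $\cG_{i-1}$-compact family by Lemma \ref{calc}(a) and (c). Assumption \ref{A1} and Lemma \ref{calc}(b) give the claim for $i$.

In part (b), fix $\eps_0\in(0,1]$. The functions $\ind_{Y^c}\phi^\eps(w)$ with $\eps\ge\eps_0$ form a $\cG_{i-1}$-compact family by Lemma \ref{calc}(c). For $\eps<\eps_0$, the functions $\phi^\eps(w)$ and $\phi^{\eps_0}(w)$ agree outside $\{r>0,\ |w_0-r|<\eps_0\}$. By \eqref{ties} and Lemma \ref{calc}(b), the functions $\ind_{Y^c}\phi^\eps(w)$ with $\eps\in(0,1]$ form a $\cG_{i-1}$-compact family. So do the functions $\ind_{Y^c}g_j^\eps(w)$. Now write
\[
(\Gamma^\eps w)_j=P\big(\ind_{Y^c}g_j^\eps(w)\big)+P\big(\ind_Yg_j^\eps(w)\big).
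\]
The first terms form a $\cG_i$-compact family by Assumption \ref{A1}. The second terms form a relatively compact family by Assumption \ref{A3}. Lemma \ref{calc} gives the claim for $i$.

Since $\cG_n$ is trivial, $\cK_n$ is a closed subset of a product of compact sets, and so it is compact. By the Schauder--Tychonoff theorem, each $\Gamma^\eps$ with $\eps\in\mathcal E$ has a fixed point $w^\eps\in\cK_n$.

\textbf{Step 3: an almost everywhere solution.} For part (a), put $w=w^\eps$ and $\phi=\phi^\eps(w)$. Then, $m$-almost everywhere,
\begin{equation}\label{ae}
\begin{gathered}
0\le w_j\le\delta(j+1)R,\qquad w_j=P\big(\delta(j+1)\phi r+(1-\phi)w_{j+1}\big),\\
\phi=1\text{ on }\{r>w_0\},\qquad\phi=0\text{ on }\{r<w_0-\eps\}\cup\{r=0\}.
\end{gathered}
\end{equation}

For part (b), choose $\eps_k\to0$ such that $w^{\eps_k}\to w$ in $\cK_n$, $w_0^{\eps_k}\to w_0$ almost everywhere, and $\phi^{\eps_k}(w^{\eps_k})\to\phi$ weak-$*$. The functions $w^{\eps_k}_{j+1}$ are bounded and converge in $L^1(m)$. Hence $g_j^{\eps_k}(w^{\eps_k})$ converges weak-$*$ to $\delta(j+1)\phi r+(1-\phi)w_{j+1}$. Moreover, $\phi^{\eps_k}(w^{\eps_k})$ tends almost everywhere to $1$ on $\{r>w_0\}$ and to $0$ on $\{r<w_0\}\cup\{r=0\}$. So \eqref{ae} holds with $\eps=0$. By \eqref{ties}, $\phi\in\{0,1\}$ almost everywhere outside $Y$.

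\textbf{Step 4: extension to every state.} Choose Borel versions with $0\le\phi\le1$ and $0\le w_j\le M$. Let $N_0$ be a Borel null set outside which the conclusions of Step 3 hold. The sets $N_{k+1}=N_k\cup\{x:P(x,N_k)>0\}$ are null because $mP\ll m$. The complement $\X_0$ of their union is absorbing and has full measure. Lemma \ref{verify} gives $w_0=f_\phi$ on $\X_0$. So the required equilibrium inequality holds on $\X_0$, whatever the values of $\phi$ elsewhere.

Let $\X_k=\{x:P^k(x,\X_0)=1\}$. These Borel sets increase, they cover $\X$ by Assumption \ref{A2}, and $P(x,\X_k)=1$ for $x\in\X_{k+1}$. Thus the restriction of $f_\phi$ to $\X_{k+1}$ depends only on the restriction of $\phi$ to $\X_k$. For $k=0,1,\dots$ in turn, redefine $\phi=\ind_{\{r>f_\phi\}}$ on $\X_{k+1}\setminus\X_k$. The resulting Borel policy vanishes on $\{r=0\}$ and has the stated properties.
\end{proof}

The next result adapts the iteration of \cite{HZ} to our class of discount functions.

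\begin{proposition}\label{HZprop}
If $\delta\not\equiv1$ satisfies \eqref{DI}, a pure equilibrium exists for every kernel $P$.
\end{proposition}

\begin{proof}
Let $H_0=\{r>0\}$, $w^k=w^{\ind_{H_k}}$ and $H_{k+1}=H_k\cap\{r\ge w_0^k\}$. Suppose that $w^0\le\dots\le w^k$. Then $\{r>w_0^k\}\subset H_{k+1}$. On $H_k\setminus H_{k+1}$, condition \eqref{DI} gives $\delta(j)r\le\delta(j)w_0^k\le w_j^k$. So $w^k$ satisfies \eqref{sub} for the policy $\ind_{H_{k+1}}$, and Lemma \ref{verify} gives $w^k\le w^{k+1}$.

Let $w=\lim_kw^k$ and $H=\bigcap_kH_k$. Then \eqref{sub} holds with equality for $\phi=\ind_H$, and $\{r>w_0\}\subset H\subset\{r\ge w_0\}$. By Lemma \ref{verify}, $w_0=f_\phi$.
\end{proof}

\subsection{Verification of the Assumptions}

Call a Borel set in $\R^d$ \emph{$k$-thin} if it meets every $k$-dimensional embedded smooth submanifold in a set of zero $k$-dimensional volume. Thus $d$-thin means Lebesgue null, and $0$-thin means empty. In the setting of Theorem \ref{bracket}, let $\pi(x,z)=x$.

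\begin{lemma}\label{thin}
Assume the hypotheses of Theorem \ref{bracket}. Let $(\pi_1,\pi_2)$ be $(\pi,T_0)$ or $(T_0,\pi)$, and let $0\le k<d$. If $C$ is $(k+1)$-thin, then
\[
C'=\{y:\ \pi_2^{-1}(C)\text{ has positive volume in the fibre }\pi_1^{-1}(y)\}
\]
is $k$-thin.
\end{lemma}

\begin{proof}
The set $C'$ is Borel by Fubini's theorem in submersion charts. Let $N$ be a $k$-dimensional submanifold and put $\hat N=\pi_1^{-1}(N)$. It has dimension $k+q<d+q$, and $\ker d\pi_1$ is tangent to it. Let $\Sigma$ be the set of points of $\hat N$ where $\ker d\pi_2$ is also tangent to $\hat N$.

We first show that $\Sigma$ is null in $\hat N$. Locally write $\hat N=\{F=0\}$ with $F$ a submersion. Suppose that $V,V'$ are smooth fields with $VF=V'F=0$ almost everywhere on $\Sigma$. The differential of a smooth function vanishes almost everywhere on its zero set. So at almost every point of $\Sigma$, both fields are tangent to $\hat N$, and the restrictions of $VF$ and $V'F$ to $\hat N$ have zero differential. At such points
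\[
[V,V']F=V(V'F)-V'(VF)=0 .
\]
Start from local frames of the two kernels. By induction, their countably many iterated brackets are all tangent to $\hat N$ almost everywhere on $\Sigma$. By (H), $\Sigma$ is null.

At a point of $\hat N\setminus\Sigma$, the restriction of $\pi_2$ to $\hat N$ has rank at least $(k+q)-(q-1)=k+1$. Choose $k+1$ components of $\pi_2$ with independent differentials on $\hat N$, and complete them to a local chart $(\xi,\zeta)$ of $\hat N$. For fixed $\zeta$, the map $\pi_2$ sends the slice diffeomorphically onto a graph over $\xi$, which meets $C$ in a null set. By Fubini's theorem, $\pi_2^{-1}(C)$ is null in $\hat N$. Fubini's theorem for the submersion $\pi_1:\hat N\to N$ now shows that $C'\cap N$ is null in $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bracket}]
Call a sub-Markov kernel $L$ on $\R^d$ \emph{admissible} if, for one of the two choices of $(\pi_1,\pi_2)$, each $L(y,\cdot)$ is the image under $\pi_2$ of an absolutely continuous measure on $\pi_1^{-1}(y)$. By Lemma \ref{thin}, $\{L\ind_C>0\}$ is $k$-thin whenever $C$ is $(k+1)$-thin. Hence a product of at least $d$ admissible kernels gives no mass to Lebesgue null sets, from any starting point.

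The kernel $P$, extended by zero outside $\X$, is admissible. So $P^d(x,\cdot)$ is absolutely continuous for every $x$, and $\X$ has positive Lebesgue measure. Since $T_0$ is a submersion, $mP\ll m$.

Give $U\times\cZ$ the product of $m$ and the law of $Z_1$. Let $P^*(y,\cdot)$ be the conditional law of $\pi$ given $T_0=y$. By the coarea formula, $P^*$ is admissible once it is set to zero on an $mP$-null set. It is the adjoint of the contraction $P:L^2(mP)\to L^2(m)$. So $G=P^*P$ is a positive self-adjoint contraction on $L^2(mP)$, and $G^d(y,\cdot)\ll m$ for all $y$.

Let $(g_k)$ be weak-$*$ null with $|g_k|\le1$. Then $G^dg_k\to0$ pointwise and boundedly. Jensen's inequality for the spectral measure of $g_k$, which has mass at most one, gives
\[
\|Pg_k\|_{L^2(m)}^2=\langle g_k,Gg_k\rangle\le\langle g_k,G^dg_k\rangle^{1/d}\longrightarrow0 .
\]
So $P$ is compact, and Corollary \ref{dom} applies.

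Finally, let $q<d$, so that every $P(x,\cdot)$ is singular to Lebesgue measure. If a $\sigma$-finite measure dominated them all, they would all be carried by one Lebesgue null set, namely a carrier of its singular part. Then $P^d(x,\cdot)$ would be carried by that set too, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kalman}]
We have $X_d=A^dx+\sum_{k=1}^dA^{d-k}B\xi_k$, where $(\xi_1,\dots,\xi_d)$ has a joint density. By the rank condition, $P^d(x,\cdot)$ is absolutely continuous. In particular, $\X$ has positive Lebesgue measure and Assumption \ref{A2} holds. The linear map $(x,\xi)\mapsto Ax+B\xi$ is onto, so $mP\ll m$.

Let $W_0=\{0\}$ and $W_i=\sum_{k<i}\operatorname{Ran}A^kB$. Let $\pi_i(x)$ be the orthogonal projection of $A^ix$ on $W_i^\perp$, and let $\cG_i=\sigma(\pi_i)$. Then $\cG_0$ is the Borel $\sigma$-field and $\cG_d$ is trivial. With $F_i=W_i\cap W_{i-1}^\perp$, we have
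\[
\pi_{i-1}(Ax+B\xi)=\pi_i(x)+\operatorname{proj}_{F_i}(A^ix+A^{i-1}B\xi),
\]
and $\xi\mapsto\operatorname{proj}_{F_i}A^{i-1}B\xi$ maps onto $F_i$. So for each Borel set $C$ there is a jointly Borel $k\ge0$, with $\int_{F_i}k(x,u)\,du\le1$, such that
\[
P\big(\ind_C\,G\circ\pi_{i-1}\big)(x)=\int_{F_i}G(\pi_i(x)+u)\,k(x,u)\,du
\]
for all bounded Borel $G$. If $F_i=\{0\}$, then $du$ denotes the unit mass.

Approximate $k$ within $\eps$ in $L^1(m\otimes du)$ by a finite sum $\sum_l\ind_{C_l}(x)\beta_l(u)$, where $(C_l)$ is a partition. For $|G|\le1$, the right side is then within $\eps$ in $L^1(m)$ of $\sum_l\ind_{C_l}(x)\int G(\pi_i(x)+u)\beta_l(u)\,du$. Hence the functions $P(\ind_C\,G\circ\pi_{i-1})$ with $|G|\le1$ form a $\cG_i$-compact family.

A $\cG_{i-1}$-compact family is uniformly approximated by sums of functions $\ind_C\,G\circ\pi_{i-1}$, with $C$ running over a finite partition and $G$ uniformly bounded. The uniform $L^1$-continuity of $P$ on bounded sets and Lemma \ref{calc} give Assumption \ref{A1}.
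\end{proof}

\subsection{Nonexistence of Equilibria}

Suppose that $\delta(s)\delta(t)>\delta(s+t)$ for some $s,t\ge1$. For a finitely supported probability $\nu$ on $\{1,2,\dots\}$, put
\[
D_j=\sum_k\nu(k)\delta(j+k),\qquad\kappa_j=\delta(j)D_0-D_j .
\]
We can choose $\nu$ so that $\kappa_s>0$ and $\kappa_1\ne0$. Indeed, $\delta$ is not geometric, so $\delta(1)\delta(t')\ne\delta(1+t')$ for some $t'\ge1$. Give mass $1-u$ to $t$ and mass $u$ to $t'$. Then $\kappa_s>0$ for small $u$, and $\kappa_1=0$ for at most one $u$. Fix such a $\nu$, and let $\kappa=\min(\kappa_s,|\kappa_1|)\le1$.

Our models have three kinds of states.
\begin{itemize}
\item \emph{Countdown states} have a level $k\ge0$. The level falls by one in each period and then stays at $0$. The reward is $1$ at level $1$ and zero at all other levels.
\item \emph{Relay states} have reward zero.
\item A \emph{gate} $y$ has a delay $j\in\{1,s\}$, a threshold $\theta\in[0,1]$, an accuracy $\eta\in(0,1]$ and an input law $q(y,\cdot)$ on the gates, all Borel in $y$. Put $p=\kappa\eta$. With probability $(1-p)\nu(k)$, the chain moves from $y$ to level $k$. With probability $p$, it passes through $j-1$ relay states and arrives at step $j$ at a gate with law $q(y,\cdot)$. The reward is
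\[
r(y)=(1-p)D_0+p(D_j+\kappa_j\theta).
\]
\end{itemize}
The number $D_j+\kappa_j\theta$ lies between $D_j$ and $\delta(j)D_0$, so $0\le r\le1$. The next lemma says that a gate compares its threshold with, approximately, the average stopping probability of its inputs.

\begin{lemma}\label{gate}
Let $\phi$ be an $\eps$-equilibrium of such a model, with $\eps\ge0$. Put $v_i=(h_i^\phi-D_i)/\kappa_i$ for $i\in\{1,s\}$, and $C=s+\max\operatorname{supp}\nu$. Then at every gate
\[
|v_i-\phi|\le\eta+C\eps/\kappa,\qquad\big|r-f_\phi-p\kappa_j(\theta-qv_j)\big|\le C\eps .
\]
\end{lemma}

\begin{proof}
We drop the superscript $\phi$. At a state with zero reward, \eqref{rec} gives $|h_i-Ph_{i+1}|=\phi w_i\le\phi f_\phi\le\eps$. At level $1$ we have $w_i=0$ and $1-\phi\le\eps$, so $|h_i-\delta(i)|\le\eps$. Following the possible routes from a gate, we obtain
\[
\big|w_i-(1-p)D_i-p\,qh_{i+j}\big|\le C\eps,\qquad i\ge0 .
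\]
The case $i=0$ is the second claim. Since $0\le h_{i+j}\le1$, we also have $|w_i-D_i|\le p+C\eps$. Together with $|r-D_0|\le p$, this gives $|h_i-D_i-\kappa_i\phi|\le p+C\eps$, and the first claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Assume (i). If \eqref{DI} holds, apply Proposition \ref{HZprop}. Suppose instead that $Q$ is compact, and let $P$ be a $Q$-model. Then $\bar mP\ll\bar m$. Put $Q'(x,\cdot)=Q(x,\cdot)+m$, which is a compact operator.

For fixed $i,j$, the kernel $P_{ij}(x,\cdot)=P((x,i),\cdot\times\{j\})$ has a jointly Borel density with respect to $Q'$. Approximate this density within $\eps$ in $L^1(m(dx)Q'(x,dy))$ by a finite sum $\sum_l\alpha_l(x)\beta_l(y)$ of products of bounded functions. For $|g|\le1$, the function $P_{ij}g$ is within $\eps$ in $L^1(m)$ of $\sum_l\alpha_lQ'(\beta_lg)$. Hence $P_{ij}$ is compact. Since $\sum_jP_{ij}1=1$, dominated convergence shows that $P$ is compact. Corollary \ref{dom} gives (ii).

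Now assume that (i) fails.

\textbf{Step 1: an oscillating sequence.} Take refining finite Borel partitions $\mathcal C_l$, $l\ge1$, that generate the Borel sets of $E$. Let
\[
K_0(x,\cdot)=\sum_{l\ge1}2^{-l}\,m(\,\cdot\mid\text{the cell of $\mathcal C_l$ containing }x),
\]
using $m$ itself on null cells, and let $K=K_0^s$. These Markov kernels are dominated by $m$. On $L^2(m)$, the operator $K_0$ is self-adjoint, positive and injective, so $\langle g,Kg\rangle>0$ for $g\ne0$. Also, $K$ maps bounded weak-$*$ null sequences to sequences that tend to zero uniformly on $E$.

Since $Q$ is not compact, there are $c\in(0,1]$ and a weak-$*$ null sequence $(g_n)$ with $|g_n|\le1$ and $\|Qg_n\|_{L^2(m)}\ge c$. The sequence $(Qg_n)$ is weak-$*$ null too. Set $\gamma=c^2/20$ and $\eta=\gamma/32$. Passing to a subsequence, we may assume that for all $n\ge1$,
\[
\Big|\int Qg_n\,dm\Big|\le\gamma,\qquad|\langle Qg_n,Qg_{n+1}\rangle|\le c^2/2,\qquad\sup_E|Kg_n|\le\eta2^{-n-1}.
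\]

Let $\sigma=\operatorname{sign}\kappa_1$, and let $g=ug_n+(1-u)g_{n+1}$ with $u\in[0,1]$. Then
\[
\int|Qg|\,dm\ge\|Qg\|_{L^2(m)}^2\ge c^2\big(1-3u(1-u)\big)\ge5\gamma .
\]
So the negative part of $\sigma Qg$ has integral at least $2\gamma$. It is bounded by $1$, and therefore
\begin{equation}\label{energy}
m(\sigma Qg<-\gamma)\ge\gamma .
\end{equation}

\textbf{Step 2: the model.} Put $k_n=\frac14\big(\eta2^{-n}-K(g_n-g_{n+1})\big)\ge0$ and $W=1+\sum_nk_n$. The gates form layers $E\times\{\la\}$, $E\times\{\lb\}$ and $E\times\{n\}$ for $n\ge1$. Their data at $x\in E$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccccl}
layer & delay & accuracy & threshold & input law\\\hline
$n$ & $s$ & $\eta2^{-n}$ & $\theta_n=\frac\gamma2(1-2^{-n})$ & $m$ on layer $\lb$\\
$\lb$ & $1$ & $\eta$ & $\frac12-\frac{\sigma\gamma}8$ & $Q(x,\cdot)$ on layer $\la$\\
$\la$ & $s$ & $\eta$ & $\frac1{2W(x)}$ & $\frac{K(x,\cdot)}{W(x)}$ on layer $\la$, and $\frac{k_n(x)}{W(x)}m$ on each layer $n$
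\end{tabular}
\end{center}
The relay and countdown states form countably many further copies of $E$. The route from $\la$ to $\la$ uses $K_0$ at each of its $s$ steps, and the step from $\lb$ to $\la$ uses $Q$. Every other step draws the $E$-coordinate from $m$. This is a $Q$-model.

Write $P=P'+P''$, where $P''$ is the step from $\lb$ to $\la$. The kernel $P'$ is dominated by $\bar m$, hence compact. Since $(P'')^2=0$ and $\bar mP\ll\bar m$, we have $P^2(x,\cdot)\ll\bar m$ for all $x$.

Let $\cG_1$ be generated by the Borel subsets of layer $\lb$. Every $P''g$ is $\cG_1$-measurable, so $P$ maps bounded families to $\cG_1$-compact ones. A $\cG_1$-compact family restricts to a relatively compact family on layer $\la$, so $P$ maps it to a relatively compact family. Thus Assumption \ref{A1} holds with two stages.

\textbf{Step 3: the values on layer $\la$.} Suppose that $\phi$ is a relaxed equilibrium, and apply Lemma \ref{gate} with $\eps=0$. Put
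\[
v=v_s(\cdot,\la),\quad\beta=\int v_s(\cdot,\lb)\,dm,\quad z_n=\int v_s(\cdot,n)\,dm,\quad\phi_n=\int\phi(\cdot,n)\,dm .
\]
Then $|z_n-\phi_n|\le\eta2^{-n}$. On layer $n$, the function $r-f_\phi$ has the sign of $\theta_n-\beta$. Since $\theta_n$ increases strictly to $\gamma/2$, there are two cases.
\begin{itemize}
\item If $\beta\ge\gamma/2$, then $\phi_n=0$ for all $n$. We set $g=0$.
\item If $\beta<\gamma/2$, there is $N$ such that $\phi_n=0$ for $n<N$ and $\phi_n=1$ for $n>N$. We set $g=\phi_Ng_N+(1-\phi_N)g_{N+1}$.
\end{itemize}
In both cases $\sum_n\phi_nK(g_n-g_{n+1})=Kg$. On layer $\la$, the function $r-f_\phi$ therefore has the sign of
\[
\tfrac12-Kv-\sum_nz_nk_n=K(\tau-v),\qquad\tau=\tfrac12+\tfrac14g+e,
\]
where
\[
e=\tfrac14\sum_n\big[(z_n-\phi_n)(g_n-g_{n+1})-z_n\eta2^{-n}\big],\qquad|e|\le\eta .
\]
In particular $\eta<\tau<1-\eta$. Where $K(\tau-v)>0$, we have $\phi=1$ and so $v\ge1-\eta>\tau$. Where $K(\tau-v)<0$, we have $\phi=0$ and so $v\le\eta<\tau$. Hence $\langle\tau-v,K(\tau-v)\rangle\le0$, which forces $v=\tau$ almost everywhere.

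\textbf{Step 4: the contradiction.} We have $|v_1(\cdot,\la)-v|\le2\eta$ and $mQ\ll m$. So $Qv_1(\cdot,\la)$ is within $3\eta$ of $\frac12+\frac14Qg$ almost everywhere. On layer $\lb$, the function $r-f_\phi$ has the sign of $\sigma\big(\frac12-Qv_1(\cdot,\la)\big)-\frac\gamma8$. Almost everywhere, this differs from
\[
-\tfrac14\sigma Qg-\tfrac\gamma8
\]
by at most $3\eta<\gamma/8$.

If $\beta\ge\gamma/2$, then $g=0$ and $\phi=0$ almost everywhere on layer $\lb$, so $\beta\le\eta<\gamma/2$. If $\beta<\gamma/2$, then \eqref{energy} applies and $\phi(\cdot,\lb)=1$ almost everywhere on $\{\sigma Qg<-\gamma\}$, so $\beta\ge\gamma-\eta>\gamma/2$. Both cases are contradictory, so (ii) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tent}]
Let $F(y)=1-|2y-1|$ be the tent map on $[0,1]$. It preserves Lebesgue measure and is mixing, so $F^2$ is ergodic. Take as gates the points $y\in[0,1]$, with delay $s$, accuracy $1/20$, threshold $\theta(y)=\frac14+\frac y2$, and input law the unit mass at $F(y)$. The relay states are $s-1$ further copies of $[0,1]$, which carry the value $F(y)$. There is one countdown state for each level up to $\max\operatorname{supp}\nu$.

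Place these finitely many intervals and points disjointly in $[0,1]=\cP(\{1,2\})$. The branching probabilities are constant, so the dynamics can be driven by a finitely valued noise. The reward and each map $T_0(\cdot,z)$ are Lipschitz on this closed invariant set. Extend them linearly across the gaps and constantly at the ends. An $\eps$-equilibrium of the extended model restricts to one on the invariant set.

Suppose that $\phi$ is an $\eps$-equilibrium, and write $v=v_s$. Let $\Sigma_0$ and $\Sigma_1$ be the sets of gates where $\phi\le1/10$ and $\phi\ge9/10$, respectively. If $\eps$ is below a constant that depends only on the model, Lemma \ref{gate} gives $|v-\phi|\le1/10$ and
\[
\theta(y)-v(F(y))\ge\tfrac1{20}\ \Longrightarrow\ y\in\Sigma_1,\qquad
\theta(y)-v(F(y))\le-\tfrac1{20}\ \Longrightarrow\ y\in\Sigma_0 .
\]
Since $\frac14\le\theta\le\frac34$, it follows that $F^{-1}\Sigma_0\subset\Sigma_1$ and $F^{-1}\Sigma_1\subset\Sigma_0$. So the two sets have the same Lebesgue measure.

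This measure is positive. Indeed, for $y\le1/4$ we have $F(y)=F(1-y)$ and $\theta(1-y)-\theta(y)\ge1/4$, so at least one of $y$ and $1-y$ lies in $\Sigma_0\cup\Sigma_1$. Finally, $F^{-2}\Sigma_1\subset\Sigma_1$, and ergodicity of $F^2$ shows that $\Sigma_1$ has full measure. Then $\Sigma_0$ has full measure too, which is impossible because the two sets are disjoint.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BHWZ} E. Bayraktar, Y.-J. Huang, Z. Wang and Z. Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. \emph{Math. Oper. Res.} 50 (2025). arXiv:2307.04227.
\bibitem{CW} F. Cao and Z. Wang. Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration. arXiv:2608.20811, 2026.
\bibitem{CNSW} M. Christ, A. Nagel, E. M. Stein and S. Wainger. Singular and maximal Radon transforms: analysis and geometry. \emph{Ann. of Math.} 150 (1999), 489--577.
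\bibitem{DGP} C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.} 39 (2009), 195--259.
\bibitem{HZ} Y.-J. Huang and Z. Zhou. The optimal equilibrium for time-inconsistent stopping problems: the discrete-time case. \emph{SIAM J. Control Optim.} 57 (2019), 590--609. Numbering as in arXiv:1707.04981.
\bibitem{JN} A. Ja\'skiewicz and A. S. Nowak. Markov decision processes with quasi-hyperbolic discounting. \emph{Finance Stoch.} 25 (2021), 189--229.
\bibitem{Kak} S. Kakutani. Topological properties of the unit sphere of a Hilbert space. \emph{Proc. Imp. Acad. Tokyo} 19 (1943), 269--271.
\bibitem{Levy} Y. Levy. Discounted stochastic games with no stationary Nash equilibrium: two examples. \emph{Econometrica} 81 (2013), 1973--2007.
\bibitem{LM} Y. J. Levy and A. McLennan. Corrigendum to ``Discounted stochastic games with no stationary Nash equilibrium: two examples''. \emph{Econometrica} 83 (2015), 1237--1252.
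\bibitem{NR} A. S. Nowak and T. E. S. Raghavan. Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. \emph{Math. Oper. Res.} 17 (1992), 519--526.
\bibitem{Sad} B. N. Sadovskii. Limit-compact and condensing operators. \emph{Russian Math. Surveys} 27 (1972), 85--155.
\bibitem{Strotz} R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.} 23 (1955), 165--180.
\bibitem{WYZZ} Z. Wang, X. Yu, J. Zhang and Z. Zhou. Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization. arXiv:2603.10321, 2026.
\bibitem{YY} X. Yu and F. Yuan. Time-inconsistent mean-field stopping problems: a regularized equilibrium approach. arXiv:2311.00381.
\end{thebibliography}

\end{document}
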